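# Finitely Many Continuous Encodings Cannot Reproduce the Sierpiński–Knopp Bound on the 2-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sierpiński–Knopp (SK) Wasserstein distance of Tchitchek and Tierny compares normalized persistence diagrams by encoding their points as numbers and sorting them. It satisfies $W_2\le\sqrt2\,d_{\mathrm{SK}}$ for any number of points, but it is discontinuous. This paper shows that no finite number of encodings removes the discontinuity while keeping such a bound. For a finite family $\phi$ of fixed encodings into $[0,1]$, let $d_\phi^2$ be the sum of the associated one-dimensional $1$-Wasserstein costs. We prove that if $W_2\le C\,d_\phi$ on all normalized diagrams, then $d_\phi$ is discontinuous at a dense set of one-point diagrams. For continuous encodings, the best constant on diagrams of total size $N$ therefore tends to infinity, although we obtain no rate. In the other direction, for each $\varepsilon\in(0,1)$ we construct $O(\varepsilon^{-1}\log(2/\varepsilon))$ Lipschitz encodings, independent of $N$, such that $d_\phi^2\le W_1$ and $W_2\le C_\varepsilon N^\varepsilon d_\phi$. The lower bound also applies to Kolmogorov superpositions. For $q\ge2$ and $0<\alpha\le1$, no finite family of continuous inner functions represents every $\alpha$-Hölder function of $q$ variables with $(\alpha/q)$-Hölder outer functions, whereas one discontinuous inner function does.

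## 1 Introduction

Persistence diagrams summarize the topological features of a dataset as a finite set of points in the plane. They are usually compared with the $2$-Wasserstein distance $W_2$, which requires solving an assignment problem. Since assignment on the line reduces to sorting, many fast substitutes for $W_2$ first map the points to the line.

Tchitchek and Tierny (2026) showed that a single such map suffices to control $W_2$. Their encoding is the first-hit selector $\iota$ of the SK space-filling curve. The resulting metric is Hilbertian and satisfies

$$W_2(X,Y)\le\sqrt2\,d_{\mathrm{SK}}(X,Y).\tag{1}$$

The constant does not depend on the number of points. However, the selector jumps across the edges of the SK subdivision. Two one-point diagrams on opposite sides of an edge can be arbitrarily close for $W_2$ and stay far apart for $d_{\mathrm{SK}}$. Accordingly, the converse bounds in that paper depend on the dataset.

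The natural repair is to replace $\iota$ by several continuous encodings and add their costs. Two standard obstructions do not apply to this repair. Injectivity is available, because five continuous encodings can separate all measures on the square (Kolmogorov, 1957). Counting arguments cannot exclude it, because they do not distinguish continuous encodings from $\iota$.

We show that the repair nevertheless fails, for every finite number of encodings and every constant in place of $\sqrt2$. We also show that it succeeds if a factor $N^\varepsilon$ is allowed.

### 1.1 Related work

Two lines of work are relevant: *(i)* transport distances computed on the line, and *(ii)* superpositions of functions of one variable.

**(i) Transport distances computed on the line.** The sliced Wasserstein distance between diagrams is stable with respect to $W_1$, and its reverse comparison loses a factor polynomial in the cardinality (Carrière et al., 2017). With finitely many linear projections, injectivity already requires their number to grow with the cardinality; see Dym et al. (2025) for quantitative results. Sharp or nearly sharp comparisons between sliced and ordinary Wasserstein distances are due to Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026). These comparisons use all directions. Nonlinear slices were proposed by Kolouri et al. (2019), and sorting along a space-filling curve was used by Bernton et al. (2019).

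Carrière and Bauer (2019) proved obstructions to two-sided comparisons between diagram metrics and Hilbertian metrics. Our question concerns only the one-sided bound (1), together with continuity. To our knowledge, it has not been settled for finite families of nonlinear encodings.

**(ii) Superpositions.** Kolmogorov (1957) wrote every continuous function on $[0,1]^q$ as $\sum_{i=1}^{2q+1}g_i\circ\phi_i$, with fixed continuous inner functions $\phi_i$. These can be taken Lipschitz (Fridman, 1967; Kahane, 1975). Sternfeld (1985) used the duality between such representations and the separation of measures. We use its analogue for Lipschitz outer functions.

The classical negative results rely on entropy or on differentiable inner functions (Vitushkin and Henkin, 1967). Entropy shows that $\alpha$-Hölder functions cannot all have outer functions of Hölder exponent above $\alpha/q$. Schmidt-Hieber (2021) used a space-filling curve to transfer smoothness to the outer function, and identified the discontinuity of the inner function as the drawback of this approach. We show that at the exponent $\alpha/q$ this drawback is unavoidable.

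### 1.2 Contributions

- *A lower bound for all finite families of encodings.* If the sorting distance $d_\phi$ dominates $W_2$ up to a constant, then it is discontinuous at a dense set of one-point diagrams. Moreover, the encodings of a point and of its diagonal projection are jointly discontinuous on a set of infinite length in every open region (Theorem 3.1).

- *Failure of the critical exponent for superpositions.* In dimension $q\ge2$ and for $0<\alpha\le1$, finitely many continuous inner functions cannot represent all $\alpha$-Hölder functions with $(\alpha/q)$-Hölder outer functions (Corollary 3.10).

- *A stable sorting distance that loses $N^\varepsilon$.* A fixed family of $O(\varepsilon^{-1}\log(2/\varepsilon))$ Lipschitz encodings gives a Hilbertian metric with $d_\phi^2\le W_1$ and $W_2\le C_\varepsilon N^\varepsilon d_\phi$ for all $N$ (Theorem 4.1).

## 2 Preliminaries

This section fixes notation and defines the distances under study. The lemmas of Sections 3 and 4 are proved in Appendix A.

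### 2.1 Diagrams and transport costs

Let $\mathcal A_\triangle=\{x\in[0,1]^2:x_1\le x_2\}$. Let $\Delta$ be the diagonal and $\Pi$ the orthogonal projection onto it. A *normalized diagram* $X$ is a finite sum of Dirac masses in $\mathcal A_\triangle\setminus\Delta$, and $|X|$ is its number of points.

For $p\in\{1,2\}$, the quantity $W_p(X,Y)^p$ is the least cost of a partial matching. A matched pair costs $\|x-y\|^p$, and an unmatched point costs $\|x-\Pi x\|^p$. Norms without a subscript are Euclidean.

For measures of equal mass, $\mathrm{OT}_p(\mu,\nu)$ is the minimum of $\int\|x-y\|^p$ over all couplings, with no root taken. The augmented diagrams $\bar X=X+\Pi_\#Y$ and $\bar Y=Y+\Pi_\#X$ each have $N=|X|+|Y|$ points, and

$$W_2(X,Y)^2\le \mathrm{OT}_2(\bar X,\bar Y).\tag{2}$$

### 2.2 Sorting distances

Throughout, $\sigma$ is a finitely supported signed measure of total mass zero, and $|\sigma|$ is its total variation. For a real function $u$, Kantorovich–Rubinstein duality gives

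$$\|\sigma\|_u:=\sup_{\operatorname{Lip}(g)\le1}\int g\circ u\,d\sigma=\mathrm{OT}_1(u_\#\sigma^+,u_\#\sigma^-).$$

For a family $\phi=(\phi_1,\dots,\phi_k)$, we set $\|\sigma\|_\phi=\sum_i\|\sigma\|_{\phi_i}$.

**Definition 2.1.** For arbitrary maps $\phi_1,\dots,\phi_k:\mathcal A_\triangle\to[0,1]$, the *sorting distance* is

$$d_\phi(X,Y)=\|\bar X-\bar Y\|_\phi^{1/2}.$$

The case $k=1$, $\phi_1=\iota$ is $d_{\mathrm{SK}}$. Given the encoded values, $d_\phi$ is computed by sorting $2k$ lists of length $N$. As for $d_{\mathrm{SK}}$, its square is an $L^1$ distance between cumulative functions. Hence $d_\phi$ is a Hilbertian pseudometric and its Gaussian kernel is positive definite (Tchitchek and Tierny, 2026, Section 4).

Lipschitz encodings give a stable distance. Let $L=\sum_i\operatorname{Lip}(\phi_i)$, and let $f=\sum_i g_i\circ\phi_i$ with $1$-Lipschitz $g_i$. Then $f-f\circ\Pi$ is $2L$-Lipschitz and vanishes on $\Delta$, so

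$$d_\phi(X,Y)^2\le 2L\,W_1(X,Y).\tag{3}$$

## 3 Controlling $W_2$ forces discontinuity

In this section we state the lower bound and reduce it to an approximation property on a cube. We then show that continuous encodings cannot have this property.

### 3.1 Overview

**Theorem 3.1.** *Let $\phi_1,\dots,\phi_k:\mathcal A_\triangle\to[0,1]$ be arbitrary maps. Suppose that $W_2\le C\,d_\phi$ on all normalized diagrams, for some constant $C$. Let $O$ be a nonempty open subset of the interior of $\mathcal A_\triangle$.*

1. *There is $x\in O$ such that $d_\phi(\{x\},\{y\})$ does not tend to $0$ as $y\to x$.*
2. *The discontinuity points in $O$ of the map $x\mapsto(\phi(x),\phi(\Pi x))$ form a set of infinite length.*

Length means one-dimensional Hausdorff measure $\mathcal H^1$. For the SK selector, the set in part 2 lies in countably many segments. These are the edges of the subdivision and the perpendiculars to $\Delta$ at its dyadic points. Thus $\sigma$-finite length is achievable, while finite length is not.

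The proof has two layers.

**(i) An analytic layer.** Inequality (1) leaves only a bounded amount of room on the line for each cell of a fine grid. As a result, many cells are described by boundedly many positions on the line. In the limit, we obtain a set of points $x$ of positive measure whose indicators are, locally, linear combinations of the indicators of the level sets through $x$.

**(ii) A topological layer.** Along a path, the encoded values move like weighted particles on the line. These identities force the particles to cross a Cantor set only in groups of total weight zero. Yet some path carries total weight one across it.

### 3.2 Critical resolution

We work on $[0,1]^q$ with $q\ge2$. Let $\mathcal Q_n$ be its subdivision into $n^q$ cubic cells. For $Q\in\mathcal Q_n$, define

$$\theta_Q(y)=\min\{1,\ 4n\operatorname{dist}(y,\mathbb R^q\setminus Q)\}.$$

This function equals $1$ on the *core* of $Q$, the concentric cube of half the side. For a sign vector $b\in\{\pm1\}^{\mathcal Q_n}$, the function $f_b=\sum_Qb_Q\theta_Q$ is $4n$-Lipschitz and bounded by $1$.

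**Definition 3.2.** A map $\phi:[0,1]^q\to[0,1]^k$ has *critical resolution* if for each $\eta\in(0,1)$ there is $A\ge1$ with the following property. For all $n$ and $b$, there are $An^q$-Lipschitz functions $g_i^b$ such that

$$\sup_y\Big|f_b(y)-\sum_i g_i^b(\phi_i(y))\Big|\le\eta .$$

**Theorem 3.3.** *Let $q\ge2$ and $\phi:[0,1]^q\to[0,1]^k$. Assume either that $\phi$ is continuous, or that $q=2$ and the discontinuity set of $\phi$ has finite length. Then $\phi$ does not have critical resolution.*

Duality links this property to transport.

**Lemma 3.4.** *Suppose that $\mathrm{OT}_1(\mu,\nu)^q\le C\|\mu-\nu\|_\phi$ for all finitely supported probability measures on $[0,1]^q$ with rational weights. Then $\phi$ has critical resolution.*

### 3.3 Sparse representations and isolating weights

**Lemma 3.5.** *Let $\phi$ have critical resolution and let $\eta\in(0,1)$. There is $M$ such that, for all large $n$, at least half of the cells $Q\in\mathcal Q_n$ admit functions $w_1,\dots,w_k:[0,1]\to[-M,M]$ and a nonempty set $S\subset[0,1]$ of at most $M$ points satisfying:*

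1. *$|\sum_iw_i(\phi_i(y))-\theta_Q(y)|\le2\eta$ for all $y$;*
2. *$|w_i(t)|\le2\eta$ for all $i$ whenever $\operatorname{dist}(t,S)>1/n$.*

Since $M$ does not depend on $n$, we can pass to the limit. Write

$$I(x,y)=\{i:\phi_i(x)=\phi_i(y)\},\qquad m(I)=\sum_{i\in I}m_i .$$

We say that $m\in\mathbb R^k$ *isolates $x$ in a set $G$* if

$$\sum_{i=1}^km_i=1\qquad\text{and}\qquad m(I(x,y))=0\quad\text{for all }y\in G\setminus\{x\}.$$

For example, a single injective encoding such as $\iota$ isolates every point with $m=1$.

**Lemma 3.6.** *Let $\phi$ have critical resolution. There are a finite set $\mathcal M\subset\mathbb R^k$ and a set $E\subset[0,1]^q$ of positive measure with the following property. If $\phi$ is continuous at $x\in E$, then some $m\in\mathcal M$ isolates $x$ in a neighbourhood of $x$.*

### 3.4 A conservation law

**Lemma 3.7.** *Let $\Sigma\subset\mathbb R$ have no isolated point. Let $t_1,\dots,t_k$ be continuous real functions on an interval, and let $m_1,\dots,m_k\in\mathbb R$. Suppose that*

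$$\sum_im_i\mathbf 1[t_i(s)=a]=0\qquad\text{for all }s\text{ and all }a\in\Sigma .$$

*Then, for each $a\in\Sigma$, the sum $\sum_im_i\mathbf 1[t_i(s)>a]$ does not depend on $s$.*

**Lemma 3.8.** *Let $\phi$ be continuous on $G\subset\mathbb R^q$. Let $F\subset G$ be a nonempty compact perfect subset of a line. Suppose that any two points of $F$ are joined by a path in $G$ that meets no other point of $F$. Then no single vector $m$ isolates every point of $F$ in $G$.*

**Proof of Theorem 3.3.** Suppose that $\phi$ has critical resolution. Its discontinuity set $Z$ is $\sigma$-compact and has Lebesgue measure zero. By Lemma 3.6, there are $m\in\mathcal M$ and a rational $\rho>0$ such that

$$E_0=\{x: m\text{ isolates }x\text{ in }B(x,\rho)\cap[0,1]^q\}$$

has positive outer measure. By the Lebesgue differentiation theorem, there is an interior point $x_0$ at which $E_0$ has outer density $1$ and $\mathcal H^1(Z\cap B(x_0,r))=O(r^2)$.

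Choose a small closed axis-parallel cube $U$ centred at $x_0$, of diameter less than $\rho$. We may assume that $E_0\cap U$ has outer measure greater than half the volume of $U$, and that $\mathcal H^1(Z\cap U)$ is less than a quarter of its side.

If $\phi$ is continuous, let $G=U$. Otherwise $q=2$, and both coordinate projections of $Z\cap U$ have length less than a quarter of the side. In this case, let $G$ be a comb disjoint from $Z$. It consists of one vertical chord of $U$, called the spine, and a compact union of horizontal chords covering at least half of $U$. In both cases $G$ is compact and $\phi$ is continuous on $G$.

Let $E_1$ be the set of points of $G$ that $m$ isolates in $G$. For each $I$, the set

$$\{(x,y)\in G^2:x\ne y,\ I(x,y)=I\}$$

is the intersection of an open set and a compact set, so it is $\sigma$-compact. The set $G\setminus E_1$ is a finite union of projections of such sets. Hence $E_1$ is Borel. It contains $E_0\cap G$, so it has positive measure.

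By Fubini's theorem, some line parallel to the last axis, other than the line of the spine, meets $E_1$ in a set of positive length. That set contains a nonempty compact perfect set $F$. Any two points of $F$ can be joined in $G$ by a path that otherwise avoids the line. This contradicts Lemma 3.8. ∎

### 3.5 Application to persistence diagrams

**Proof of Theorem 3.1.** Let $R\subset O$ be a closed square whose diameter is at most its distance to $\Delta$. Let $X,Y$ be diagrams with $p$ points each, all in $R$, and put $\mu=X/p$ and $\nu=Y/p$. Matching two points of $R$ is cheaper than sending both to the diagonal. By the Cauchy–Schwarz inequality,

$$W_2(X,Y)^2=\mathrm{OT}_2(X,Y)\ge p\,\mathrm{OT}_1(\mu,\nu)^2 .$$

Since $\bar X-\bar Y=(X-Y)-\Pi_\#(X-Y)$, we also have

$$d_\phi(X,Y)^2\le p\sum_i\big(\|\mu-\nu\|_{\phi_i}+\|\mu-\nu\|_{\phi_i\circ\Pi}\big).\tag{4}$$

Rescale $R$ to the unit square. By Lemma 3.4, the $2k$ functions $\phi_i$ and $\phi_i\circ\Pi$ have critical resolution. Theorem 3.3 now gives part 2.

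For part 1, suppose that $d_\phi(\{x\},\{y\})\to0$ as $y\to x$, for every $x\in O$. Put $e_i=\phi_i-\phi_i\circ\Pi$. The $i$-th term of $d_\phi(\{x\},\{y\})^2$ is

$$\min\big\{|\phi_i(x)-\phi_i(y)|+|\phi_i(\Pi x)-\phi_i(\Pi y)|,\ \ |e_i(x)|+|e_i(y)|\big\}.\tag{5}$$

It is at least $|e_i(x)-e_i(y)|$, so $e_i$ is continuous on $O$. After shrinking $R$, each $e_i$ is either identically zero or nowhere zero on $R$.

Indices of the first kind contribute nothing to $d_\phi$ on diagrams supported in $R$, so they can be omitted from (4). For indices of the second kind, (5) shows that $\phi_i$ and $\phi_i\circ\Pi$ are continuous on $R$. Lemma 3.4 then gives a continuous family with critical resolution, which contradicts Theorem 3.3. ∎

### 3.6 Two consequences

Let $K_\phi(N)\in[0,\infty]$ be the best constant in $W_2\le K\,d_\phi$ over pairs with $|X|+|Y|\le N$. Theorem 3.1 shows that $K_\phi(N)\to\infty$ for every continuous $\phi$. Tuning Lipschitz encodings to the cardinality does not prevent this.

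**Corollary 3.9.** *Fix $k$ and $L$. The infimum of $K_\phi(N)$ over all $L$-Lipschitz maps $\phi:\mathcal A_\triangle\to[0,1]^k$ tends to infinity with $N$.*

**Proof.** Otherwise, there are such maps $\phi^{(j)}$ and sizes $N_j\to\infty$ with $K_{\phi^{(j)}}(N_j)\le C$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz map $\phi$. Then $W_2\le C\,d_\phi$ on every pair of diagrams, which contradicts Theorem 3.1. ∎

**Corollary 3.10.** *Let $q\ge2$ and $0<\alpha\le1$, and let $\phi_1,\dots,\phi_k:[0,1]^q\to[0,1]$ be continuous. Some $\alpha$-Hölder function is not of the form $\sum_ig_i\circ\phi_i$ with $(\alpha/q)$-Hölder functions $g_i$.*

**Proof.** The operator $T(g)=\sum_ig_i\circ\phi_i$ is bounded from $(C^{0,\alpha/q}[0,1])^k$ to $C([0,1]^q)$. Suppose that its range contains $C^{0,\alpha}$. The induced map from $C^{0,\alpha}$ to the quotient by $\ker T$ has closed graph, so it is bounded.

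Each $f_b$ therefore has outer functions of Hölder norm $O(n^\alpha)$. For an integer $H$, interpolate them linearly on $Hn^q$ equal intervals. The total error is $O(H^{-\alpha/q})$, and the Lipschitz constants are $O(Hn^q)$. Thus $\phi$ has critical resolution, which contradicts Theorem 3.3. ∎

Continuity is essential here. If $\gamma$ is a $(1/q)$-Hölder curve filling the cube and $\phi_1$ is any right inverse of $\gamma$, then $f=(f\circ\gamma)\circ\phi_1$ is such a representation.

## 4 A stable sorting distance that loses $N^\varepsilon$

This section shows that the divergence of $K_\phi(N)$ can be slower than any prescribed power of $N$.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, there are $k=O(\varepsilon^{-1}\log(2/\varepsilon))$ Lipschitz maps $\phi_i:\mathcal A_\triangle\to[0,1]$ and a constant $C_\varepsilon$ such that all normalized diagrams $X,Y$ satisfy*

$$d_\phi(X,Y)^2\le W_1(X,Y),\qquad W_2(X,Y)\le C_\varepsilon\,(|X|+|Y|)^\varepsilon\,d_\phi(X,Y).$$

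We first read a single grid with boundedly many encodings. We then store infinitely many encodings in finitely many. Below, $C$ denotes absolute constants. A function on $[0,1]^2$ is *$L$-additive* if it has the form $u'(x_1)+u''(x_2)$ with $u'$ and $u''$ both $L$-Lipschitz.

### 4.1 Reading one grid

Let $\psi_z(t)=(1-|nt-z|)_+$ for $z=0,\dots,n$. The grid coefficients of $\sigma$ are

$$R_n\sigma(z_1,z_2)=\int\psi_{z_1}(x_1)\psi_{z_2}(x_2)\,d\sigma(x).$$

The next lemma is a variant of the standard multiscale transport bound (Fournier and Guillin, 2015; see also Zighem, 2026).

**Lemma 4.2.** *Let $\mu,\nu$ be finitely supported measures of mass $N$ on $[0,1]^2$, and let $\sigma=\mu-\nu$. For integers $B\ge2$ and $J\ge1$,*

$$\mathrm{OT}_2(\mu,\nu)\le32NB^{-2J}+32B^2\sum_{j=1}^JB^{-2j}\|R_{B^j}\sigma\|_1 .$$

*Moreover, if $\mu,\nu$ are sums of $N$ Dirac masses and $\|R_n\sigma\|_1<1$, then $\mathrm{OT}_2(\mu,\nu)\le8N/n^2$.*

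**Lemma 4.3.** *There is an absolute constant $k_0$ such that, for all large $n$, some family $\mathbf u_n$ of $k_0$ $1$-additive functions satisfies*

$$\|R_n\sigma\|_1\le Cn^\beta\|\sigma\|_{\mathbf u_n}.$$

*Here one may take $\beta=2$ for every $\sigma$, and $\beta=5/4$ if $\sigma$ has at most $\frac12n^{1/16}$ atoms.*

### 4.2 Storing infinitely many encodings

The next lemma is proved by successive small perturbations, in the spirit of Kolmogorov (1957) and Kahane (1975). Periodic test functions cancel the earlier stages exactly.

**Lemma 4.4.** *Let $B_1,B_2,\dots$ be integers with $B_{\ell+1}\ge2B_\ell$ and $B_1$ larger than an absolute constant. Let $u_1,u_2,\dots$ be $1$-additive. There is a family $\phi$ of one hundred $2$-additive functions such that, for all $\ell$ and $\sigma$,*

$$\|\sigma\|_{u_\ell}\le CB_\ell^3\Big(\|\sigma\|_\phi+\frac{|\sigma|}{B_{\ell+1}}\Big).$$

### 4.3 Proof of Theorem 4.1

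Let $J$ be the least even integer above $103/\varepsilon$, and let $r=\lceil\log_2(5J)\rceil$. Put $B_\ell=2^{2^\ell}$ for $\ell\ge\ell_0$, where $\ell_0$ is a large absolute constant. Then $B_{\ell+r}\ge B_\ell^{5J}$.

Fix a residue of $\ell$ modulo $r$, an exponent $j\in\{1,\dots,J\}$ and an index $a\le k_0$. Along that residue class, apply Lemma 4.4 to the $a$-th members of the families $\mathbf u_{B_\ell^j}$. Let $\phi$ consist of all $100k_0Jr$ functions obtained in this way.

Put $\sigma=\bar X-\bar Y$, $N=|X|+|Y|$ and $\omega^2=\mathrm{OT}_2(\bar X,\bar Y)$. We may assume $\omega>0$. For $B=B_\ell$ and $n=B^j$, Lemmas 4.3 and 4.4 give

$$\|R_n\sigma\|_1\le Cn^\beta B^3\big(\|\sigma\|_\phi+NB^{-5J}\big).\tag{6}$$

Let $c_J\le1$ be a sufficiently small positive constant depending on $J$.

**Case $\omega\ge c_JN^{-20}$.** Lemma 4.2 and (6) with $\beta=2$ give

$$\omega^2\le C_J\big(B^5\|\sigma\|_\phi+NB^{-2J}\big).$$

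Take the least $\ell\ge\ell_0$ for which $C_JNB_\ell^{-2J}\le\omega^2/2$. Since $B_\ell=B_{\ell-1}^2$ and $\omega^2\le2N$, we have $B_\ell=O_J((N/\omega^2)^{1/J})$. Hence $\omega^2=O_J(N^{205/J}\|\sigma\|_\phi)$.

**Case $\omega<c_JN^{-20}$.** List the numbers $B_\ell^j$ with $J/2\le j\le J$ in increasing order. Since $B_\ell^J=B_{\ell+1}^{J/2}$, each term is at most the previous one raised to the power $1+2/J\le1.02$.

Let $n=B^j$ be the first term that is at least $3\sqrt N/\omega$. Then $n\ge N^{20}/c_J$. For small $c_J$, it is not the first term of the list, and $2N\le\frac12n^{1/16}$.

Since $8N/n^2<\omega^2$, Lemma 4.2 gives $\|R_n\sigma\|_1\ge1$. Also $B^3\le n^{0.06}$ and $B^{-5J}\le n^{-5}$. Thus (6) with $\beta=5/4$ yields

$$1\le Cn^{1.31}\big(\|\sigma\|_\phi+Nn^{-5}\big).$$

For small $c_J$, the second term contributes at most $1/2$. Since $\sqrt N\le\omega^{-1/40}$, we have $n\le(3\omega^{-1.025})^{1.02}$, so $n^{1.31}\le C\omega^{-2}$. Therefore $\omega^2\le C\|\sigma\|_\phi$.

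In both cases, (2) gives $W_2\le C_\varepsilon N^\varepsilon d_\phi$. Finally, rescale the encodings so that their Lipschitz constants sum to at most $1/2$, and translate them into $[0,1]$. This changes only $C_\varepsilon$, and (3) gives $d_\phi^2\le W_1$. ∎

## 5 Limitations

The lower bound uses compactness and gives no rate for $K_\phi(N)$. By Theorem 4.1, no fixed positive power of $N$ is a valid rate for all $k$. We do not know whether a single finite Lipschitz family achieves $K_\phi(N)=N^{o(1)}$.

Theorem 3.1 concerns the distances of Definition 2.1. It does not cover infinitely many encodings, encodings chosen from the input diagrams, or general Hilbertian metrics.

Theorem 4.1 is an existence result. Its constants are very large, and we make no claim about the cost of evaluating its encodings or about their practical performance.

## 6 Conclusion

Among sorting distances with finitely many fixed encodings, continuity is incompatible with a cardinality-free bound $W_2\le C\,d_\phi$. The discontinuity of $d_{\mathrm{SK}}$ is therefore a consequence of inequality (1), and no other choice of curves or scalar encodings avoids it. If a factor $N^\varepsilon$ is allowed, Lipschitz stability can be restored with a number of sorts depending only on $\varepsilon$. The exact growth of the loss for a fixed number of encodings remains open.

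# Appendix

## A Proofs

### Proof of Lemma 3.4

On a fixed finite support, both sides of the hypothesis are continuous in the weights. It therefore holds for real weights.

Fix $\eta$, $n$ and $b$, and put $A=\max\{1,4^qC\eta^{1-q}\}$. Since $t\le\eta+\eta^{1-q}t^q$ for $t\ge0$,

$$\int f_b\,d(\mu-\nu)\le4n\,\mathrm{OT}_1(\mu,\nu)\le\eta+An^q\|\mu-\nu\|_\phi .$$

Let $\mathcal G$ be the set of $k$-tuples of $An^q$-Lipschitz functions on $[0,1]$ vanishing at $0$. It is convex and compact for the uniform norm. The last inequality says that

$$\min_{g\in\mathcal G}\int\Big(f_b-\sum_ig_i\circ\phi_i\Big)d(\mu-\nu)\le\eta .$$

Restrict $\mu,\nu$ to a given finite set and apply the minimax theorem. We obtain $g\in\mathcal G$ such that $f_b-\sum_ig_i\circ\phi_i$ has oscillation at most $\eta$ on that set. By compactness of $\mathcal G$, one $g$ works for all finite sets. Adding a constant to $g_1$ completes the proof. ∎

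### Proof of Lemma 3.5

Put $D=n^q$. Let $(e_Q)$ be the standard basis of $\mathbb R^{\mathcal Q_n}$, and let $\Theta(y)=\sum_Q\theta_Q(y)e_Q$. Then $\|\Theta(y)\|\le1$.

*Step 1: averaging over signs.* For a uniformly random sign vector $b$, define

$$V_i(t)=\mathbb E\big[g_i^b(t)\,b\big]\in\mathbb R^{\mathcal Q_n}.$$

Bessel's inequality gives $\|\mathbb E[\xi(b)b]\|\le\max|\xi|$ for every real function $\xi$. Also $\mathbb E[f_b(y)b]=\Theta(y)$. Hence each $V_i$ is $AD$-Lipschitz, and

$$\Big\|\sum_iV_i(\phi_i(y))-\Theta(y)\Big\|\le\eta\qquad\text{for all }y.$$

*Step 2: removing a small subspace.* For large $n$, choose $T_0\subset[0,1]$ with at most $\eta^2D/(4k)$ points and covering radius at most $8k/(\eta^2D)$. Let $P$ be the orthogonal projection whose kernel is spanned by the vectors $V_i(t)$ with $i\le k$ and $t\in T_0$. Then

$$\sum_Q\|e_Q-Pe_Q\|^2=\dim\ker P\le\frac{\eta^2D}4,\qquad\|PV_i(t)\|\le M_0:=\frac{8kA}{\eta^2}\quad\text{for all }t .$$

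Set $w_i^Q(t)=\langle PV_i(t),e_Q\rangle$. These functions are $AD$-Lipschitz and bounded by $M_0$.

*Step 3: selecting cells.* Choose $T_1\subset[0,1]$ with at most $2AD/\eta$ points and covering radius at most $\eta/(AD)$. We have

$$\sum_Q\sum_i\sum_{t\in T_1}w_i^Q(t)^2\le\frac{2kAM_0^2D}{\eta}.$$

By Markov's inequality, at least half of the cells satisfy both

$$\|e_Q-Pe_Q\|\le\eta\qquad\text{and}\qquad\sum_i\sum_{t\in T_1}w_i^Q(t)^2\le\frac{8kAM_0^2}{\eta}.$$

Fix such a cell. Property 1 follows from the identity

$$\sum_iw_i^Q(\phi_i(y))-\theta_Q(y)=\Big\langle\sum_iV_i(\phi_i(y))-\Theta(y),\,Pe_Q\Big\rangle+\langle\Theta(y),Pe_Q-e_Q\rangle .$$

Let $S$ consist of $0$ and all $t\in T_1$ with $\max_i|w_i^Q(t)|>\eta$. It has at most $1+8kAM_0^2/\eta^3$ points. The covering radius of $T_1$ is at most $1/n$. So if $\operatorname{dist}(t,S)>1/n$, a nearest point of $T_1$ to $t$ is not in $S$. The Lipschitz bound then gives $|w_i^Q(t)|\le2\eta$, which is property 2. ∎

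### Proof of Lemma 3.6

For each family $\mathcal I$ of subsets of $\{1,\dots,k\}$, consider the linear system

$$\sum_im_i=1,\qquad m(I)=0\quad(I\in\mathcal I).$$

There are finitely many such systems. Let $\mathcal M$ contain one solution of each solvable system. The range of a linear map in finite dimension is closed. Hence there is $\eta_k\in(0,1)$ such that any of these systems that can be satisfied up to $\eta_k$ in each equation is exactly solvable.

Apply Lemma 3.5 with $\eta=\eta_k/(2k+2)$. For each large $n$, the cores of the selected cells have total measure at least $2^{-q-1}$. Let $E$ be the set of points that lie in such a core for infinitely many $n$. It also has measure at least $2^{-q-1}$.

Let $\phi$ be continuous at $x\in E$. Denote the corresponding cells, functions and sets by $Q_n$, $w_i^n$ and $S_n$. Along a subsequence, $w_i^n(\phi_i(x))$ converges to some $m_i$ for each $i$, and $S_n$ converges in Hausdorff distance to a finite set $S_\infty$. By property 2,

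$$\limsup_n|w_i^n(t)|\le2\eta\qquad\text{for all }t\notin S_\infty .$$

By continuity at $x$, there is a neighbourhood $U$ of $x$ on which each $\phi_i$ avoids the finite set $S_\infty\setminus\{\phi_i(x)\}$.

Let $y\in U\setminus\{x\}$. Then $\theta_{Q_n}(y)=0$ for large $n$, and $\phi_i(y)\notin S_\infty$ for every $i\notin I(x,y)$. Passing to the limit in property 1 gives

$$|m(I(x,y))|\le2\eta+2k\eta=\eta_k .$$

Property 1 at $y=x$ gives $|\sum_im_i-1|\le2\eta$. The system for $\mathcal I=\{I(x,y):y\in U\setminus\{x\}\}$ is therefore solvable. Its solution in $\mathcal M$ isolates $x$ in $U$. ∎

### Proof of Lemma 3.7

Write $\Omega(s,a)=\sum_im_i\mathbf 1[t_i(s)>a]$. Call $s$ a *meeting time* if all the $t_i(s)$ are equal. We use induction on $k$. For $k=1$ every time is a meeting time, so the induction hypothesis is not needed.

Near a non-meeting time, the particles split into two nonempty groups that stay on opposite sides of a fixed threshold. Each group satisfies the hypothesis on its own. By induction, $\Omega(\cdot,a)$ is locally constant at non-meeting times, for each $a\in\Sigma$. If there is no meeting time, we are done.

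Suppose that $\sum_im_i\ne0$. Then the particles never all meet at a point of $\Sigma$. So $\Omega(\cdot,a)$ is also locally constant at meeting times, and hence constant.

Suppose that $\sum_im_i=0$. Then $\Omega(s,\cdot)=0$ at every meeting time. Let $T$ be a component of the set of non-meeting times. It has a meeting time as an endpoint; let $a_0$ be the common position at that time. For $a\in\Sigma\setminus\{a_0\}$, the function $\Omega(\cdot,a)$ vanishes near that endpoint, and therefore throughout $T$.

It remains to treat $a=a_0$ when $a_0\in\Sigma$. For fixed $s\in T$, the hypothesis says that the step function $\Omega(s,\cdot)$ has no jump at $a_0$. Since $a_0$ is a limit of other points of $\Sigma$, we get $\Omega(s,a_0)=0$. Thus $\Omega(\cdot,a)$ vanishes identically for every $a\in\Sigma$. ∎

### Proof of Lemma 3.8

Identify the line with $\mathbb R$, and suppose that $m$ isolates every point of $F$ in $G$.

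*Step 1: monotone encodings.* A continuous function $u$ on $F$ is constant or strictly monotone on some nonempty compact perfect subset. This is classical (Filipczak, 1966), and we recall the argument. A *portion* is the closure of a nonempty intersection of $F$ with an open interval.

Assume that $u$ is constant on no portion. If $u$ is nonincreasing on some portion, restrict to that portion and replace $u$ by $-u$. Every portion now contains points $s<t$ with $u(s)<u(t)$. By continuity, every portion contains two arbitrarily small portions $F_0<F_1$ with $u(F_0)<u(F_1)$. Iterating gives a Cantor set on which $u$ is strictly increasing.

Apply this to $\phi_1,\dots,\phi_k$ in turn. After shrinking $F$, the indices split into two sets: $\phi_i$ is constant on $F$ for $i\in I_0$, and strictly monotone on $F$ for $i\in I_1$. Distinct points $x,y\in F$ have $I(x,y)=I_0$. Hence $m(I_0)=0$ and $m(I_1)=1$.

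*Step 2: aligning the particles.* For $i\in I_1$, extend the inverse of $\phi_i|_F$ to a homeomorphism $h_i$ of $\mathbb R$, affinely on the complementary intervals. Put $t_i=h_i\circ\phi_i$, so that $t_i(a)=a$ for $a\in F$. For $y\in G$ and $a\in F\setminus\{y\}$, the isolation of $a$ reads

$$\sum_{i\in I_1}m_i\mathbf 1[t_i(y)=a]=-\sum_{i\in I_0}m_i\mathbf 1[\phi_i(y)=\phi_i(a)].$$

The right side does not depend on $a$. The left side vanishes for all but finitely many $a$. Hence both sides vanish.

*Step 3: crossing the set.* Let $\Sigma=F\setminus\{\min F,\max F\}$. It is nonempty and has no isolated point. Join $\min F$ to $\max F$ by a path in $G$ that avoids $\Sigma$. By Step 2, Lemma 3.7 applies to $(t_i)_{i\in I_1}$ along this path. But for $a\in\Sigma$, the sum $\sum_{i\in I_1}m_i\mathbf 1[t_i>a]$ equals $0$ at the start and $1$ at the end. This is a contradiction. ∎

### Proof of Lemma 4.2

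Move the mass of both measures to the grid of mesh $B^{-J}$, using the weights $\psi_{z_1}\psi_{z_2}$. Pair off the common mass at each vertex. Move the remainders to the grid of mesh $B^{-(J-1)}$ by the same rule, and continue down to mesh $B^{-1}$.

Interpolation on a finer grid reproduces the hat functions of a coarser one. So the difference of the remainders at level $j$ is $R_{B^j}\sigma$.

A particle at level $j$ has travelled at most $2\sqrt2B^{-j}$. A pair formed there thus costs at most $32B^{-2j}$. The mass paired at level $J$ is at most $N$, and the mass paired at level $j-1$ is at most $\|R_{B^j}\sigma\|_1$. What remains after level $1$ is paired arbitrarily, at cost at most $2$ per unit. Summing proves the first claim.

For the second claim, perform one such step on the grid of mesh $1/n$. It pairs mass greater than $N-\frac12$ between points at distance at most $2\sqrt2/n$. Maximum fractional and integral matchings have the same size in a bipartite graph. Hence there is a perfect matching using only such pairs. ∎

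### Proof of Lemma 4.3

*Step 1: additive addresses.* Let $h_1,h_2:\{0,\dots,n\}\to\mathbb Z$ have consecutive increments of modulus at most $H$, where $H\ge1$. Put $h(z)=h_1(z_1)+h_2(z_2)$. We construct a family $\mathbf u$ of thirty-six $1$-additive functions such that

$$\|h_\#R_n\sigma\|_1\le26nH\,\|\sigma\|_{\mathbf u}.\tag{7}$$

Fix residues $c_1,c_2$ modulo $3$, and let $s_j=\sum_{z\equiv c_j}\psi_z$. Let $a_j$ equal $4h_j(z)$ on the support of $\psi_z$ for each $z\equiv c_j$. Extend it affinely between these supports and constantly beyond them. For $\tau\in\{0,1\}^2$, the function

$$u_\tau(x)=a_1(x_1)+\tau_1s_1(x_1)+a_2(x_2)+\tau_2s_2(x_2)$$

is $13nH$-additive.

Given signs $(b_l)_{l\in\mathbb Z}$, define a $1$-Lipschitz function by $g(4l+y)=\frac14b_l\min(y,4-y)^2$ for $0\le y\le4$. Then

$$g(u_{11})-g(u_{10})-g(u_{01})+g(u_{00})=\frac12\sum_{z_1\equiv c_1,\ z_2\equiv c_2}b_{h(z)}\psi_{z_1}(x_1)\psi_{z_2}(x_2).$$

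Indeed, both sides vanish when $s_1s_2=0$. Otherwise the identity is $(s_1+s_2)^2-s_1^2-s_2^2=2s_1s_2$. Sum over the nine pairs of residues, integrate against $\sigma$, and take $b_l$ to be the sign of $h_\#R_n\sigma(l)$. Dividing the functions by $13nH$ gives (7).

The injective address $h(z)=(n+1)z_1+z_2$ proves the case $\beta=2$.

*Step 2: sparse measures.* We use the expander argument of Berinde et al. (2008). Let $M=\lceil n^{1/8}\rceil$, and take $128$ independent uniformly random maps $\pi_l:\{0,\dots,n\}\to\{0,\dots,M-1\}$.

Fix a set of $s\le n^{1/16}$ indices and reveal its $128s$ values one at a time. Call a value a *collision* if it repeats an earlier value of the same map. Each value is a collision with conditional probability at most $n^{-1/16}$. So more than $32s$ collisions occur with probability at most $2^{128s}n^{-2s}$. There are at most $(n+1)^s$ sets of size $s$. For large $n$, we can therefore fix maps for which every such set has at most $32s$ collisions. This number does not depend on the order of the indices.

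Let $v$ be a vector with at most $n^{1/16}$ nonzero entries, ordered by decreasing modulus. Its first $s$ entries have at most $32s$ collisions, for every $s$. By summation by parts, the collisions have total weight at most $32\|v\|_1$. Hence

$$\sum_l\|\pi_{l\#}v\|_1\ge(128-2\cdot32)\|v\|_1=64\|v\|_1 .$$

If $\sigma$ has at most $\frac12n^{1/16}$ atoms, then $R_n\sigma$ is supported on a product of two sets of size at most $n^{1/16}$. Applying the last bound along each axis gives

$$\sum_{l,l'}\|(\pi_l\times\pi_{l'})_\#R_n\sigma\|_1\ge64^2\|R_n\sigma\|_1 .$$

Now use (7) for the addresses $h(z)=M\pi_l(z_1)+\pi_{l'}(z_2)$, with $H=M^2\le4n^{1/4}$. The union of these families with that of the injective address is $\mathbf u_n$. ∎

### Proof of Lemma 4.4

For $\Phi=((v_c,w_c))_{c=1}^3\in\mathbb R^6$, put

$$\Lambda g(\Phi)=\sum_{c=1}^3\epsilon_c\big[g(v_c+w_c)-g(v_c)-g(w_c)\big],\qquad(\epsilon_1,\epsilon_2,\epsilon_3)=(1,1,-1).$$

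*Step 1: one perturbation on the line.* Let $\Phi:[0,1]\to\mathbb R^6$ be $L$-Lipschitz for the $\ell^1$ norm, with $L\le2$. Let $u:[0,1]\to[0,1]$ be $1$-Lipschitz. Let $B\ge4$ be an integer, and put $\kappa=B^{-3}$.

We construct an $(L+C/B)$-Lipschitz path $\tilde\Phi$, within uniform distance $C/B$ of $\Phi$, such that every $3\kappa$-periodic function $g$ satisfies

$$g\big(\kappa+\tfrac\kappa4u(t)\big)-g\big(\tfrac\kappa4u(t)\big)=g(\kappa)+\Lambda g(\tilde\Phi(t))\qquad\text{for all }t.\tag{8}$$

Round each $\Phi(j/B)$ to the lattice $(3\kappa\mathbb Z)^6$. We join consecutive rounded values by splitting $[j/B,(j+1)/B]$ into four closed intervals.

1. On the first, the coordinates of pairs $1$ and $3$ move to their next values, one at a time.
2. The second has length $B^{-2}$, and nothing moves.
3. On the third, the coordinates of pair $2$ move to their next values, one at a time.
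4. The fourth has length $B^{-2}$, and nothing moves.

The first and third intervals may be single points. Choose their lengths so that all moves have the same speed, which is at most $(L+18B^{-2})/(1-2/B)$. Call the resulting path $\Phi^0$.

Let $T_1$ be the union of the first intervals and $T_2$ the union of the third ones. These sets are at distance at least $B^{-2}$. For $c=1,2$, put

$$z_c(t)=\min\{u(t),\ 4B^2\operatorname{dist}(t,T_c)-1\},$$

and let $z_3=\min(z_1,z_2)$. Then $\max(z_1,z_2)=u$. Moreover, $z_c=-1$ whenever the $c$-th pair of $\Phi^0$ is not a lattice point.

Obtain $\tilde\Phi$ by adding $\kappa\big(\min(1,1+z_c),\ \tfrac14(z_c)_+\big)$ to the $c$-th pair of $\Phi^0$. The added terms have size $O(\kappa)$ and Lipschitz constant $O(1/B)$. So $\tilde\Phi$ satisfies the two stated bounds.

For the $c$-th pair $(v,w)$ of $\tilde\Phi(t)$, we claim that

$$g(v+w)-g(v)-g(w)+g(0)=\Gamma(z_c(t)),$$

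where

$$\Gamma(z)=g\big(\kappa+\tfrac\kappa4z_+\big)-g(\kappa)-g\big(\tfrac\kappa4z_+\big)+g(0).$$

If $z_c\le0$, one of $v,w$ is a period of $g$, and both sides vanish. If $z_c>0$, then $(v,w)$ equals $(\kappa,\kappa z_c/4)$ modulo periods. This proves the claim. Finally,

$$\Gamma(z_1)+\Gamma(z_2)-\Gamma(z_3)=\Gamma(\max(z_1,z_2))=\Gamma(u),$$

which is (8).

*Step 2: iteration.* Write $u_\ell=u_\ell'(x_1)+u_\ell''(x_2)$. After adding constants, both parts take values in $[0,1]$. On each axis, start from the zero path and apply Step 1 successively, with $B_\ell$ and the corresponding part of $u_\ell$.

If $B_1$ is large, the Lipschitz constants stay below $2$. The paths converge uniformly, and the limit is within $C/B_{\ell+1}$ of the path at stage $\ell$.

On each axis, the limit path gives the ten functions $0$, $v_c$, $w_c$ and $v_c+w_c$, for $c=1,2,3$. Let $\phi$ consist of the one hundred sums of one function from each axis. Let $\phi^\ell$ be the corresponding family at stage $\ell$.

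*Step 3: reading $u_\ell$.* Let $f$ be $1$-Lipschitz with $f(0)=0$, and put $\kappa=B_\ell^{-3}$. Define a $3\kappa$-periodic function by

$$g(y)=f\big(4\min(y,\kappa-y)/\kappa\big)\ \text{ on }[0,\kappa],\qquad g=0\ \text{ on }[\kappa,3\kappa].$$

It is $4B_\ell^3$-Lipschitz. For $y=\kappa u_\ell(x)/4$, which lies in $[0,\kappa/2]$, we have

$$f(u_\ell(x))=g(y+2\kappa)-2g(y+\kappa)+g(y).$$

Apply (8) on the first axis and then on the second, each time to translates of $g$. The right side becomes $\sum_{i=1}^{100}\pm g(\phi_i^\ell(x)+a_i)$, where the constants $a_i$ lie in $\{0,\kappa,2\kappa\}$.

Replacing $\phi^\ell$ by $\phi$ changes this sum by at most $CB_\ell^3/B_{\ell+1}$. Integrating against $\sigma$ and taking the supremum over $f$ proves the lemma. ∎
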